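\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm,times,fullpage}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\x}{\bm{x}}\newcommand{\y}{\bm{y}}\newcommand{\z}{\bm{z}}
\newcommand{\vo}{\bm{o}}\newcommand{\vb}{\bm{b}}\newcommand{\vc}{\bm{c}}
\newcommand{\g}{\bm{g}}\newcommand{\q}{\bm{q}}\newcommand{\p}{\bm{p}}
\newcommand{\s}{\bm{s}}\newcommand{\vv}{\bm{v}}\newcommand{\w}{\bm{w}}

\title{DR-submodular Maximization Beyond the Thresholds:\\
Tight Trade-offs between Approximation and Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best constant ratio for maximizing a non-monotone DR-submodular function
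over a convex set $\K\subseteq[0,1]^n$ is $(1-h)/4$, where
$h=\min_{\x\in\K}\|\x\|_\infty$. It is $1-1/e$ for monotone functions and
$1/2$ over the hypercube. Any larger constant takes exponential time.

We determine how large this exponential is. Over general convex sets, exceeding
$(1-h)/4$ or $1-1/e$ by $\epsilon$ takes $\exp(\Theta(\epsilon^2n\ln(1/\epsilon)))$
oracle calls. Over the hypercube, exceeding $1/2$ by $\epsilon$ takes
$\exp(\Theta(\epsilon^2n))$ calls, so the lower bound of Feige, Mirrokni and
Vondr\'ak has the right order in the exponent. The trade-offs extend down to
polynomial time, where the optimal ratios are $(1-h)/4+\Theta(1/\sqrt n)$,
$1-1/e+\Theta(1/\sqrt n)$ and $1/2+\Theta(\sqrt{\ln n/n})$. The trade-off for
non-monotone functions over general convex sets is also attained online.
\end{abstract}

\section{Introduction}

We study the maximization of a non-negative DR-submodular function $F$ over a
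compact convex set $\K\subseteq[0,1]^n$. For non-monotone functions and general
sets, the first guarantee is due to D\"urr, Thang, Srivastav and
Tible~\cite{DTST}. Their algorithm reaches the ratio $(1-h)/(3\sqrt3)$, where
$h=\min_{\x\in\K}\|\x\|_\infty$, in $e^{O(\sqrt n)}$ iterations. They compared
this with the exponential lower bound of Vondr\'ak~\cite{V13}, and asked how
the achievable ratio depends on the parameters of the problem.

The dependence on $h$ is now known: the best constant is
$(1-h)/4$~\cite{DLWXZ,Du,MF}. This leaves the other two parameters in their
comparison, the dimension and the running time. What is the best ratio in time
$e^{\sqrt n}$? Is it better than the best ratio in polynomial time? The known
algorithms do not pass $(1-h)/4$ however long they run, and the known lower
bounds fix a larger ratio before letting $n$ grow. We answer these questions
for polynomial, sub-exponential and exponential budgets, up to a constant
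factor in the gain over the threshold. We do the same for the thresholds
$1-1/e$ and $1/2$.

An algorithm may ask for the value and gradient of $F$ at any point of the
hypercube, and may maximize linear functions over $\K$. As in~\cite{DTST}, it
starts from a point $\vb\in\K$ with $\|\vb\|_\infty=h$. Our upper bounds count
oracle calls and unit-cost arithmetic operations. Our lower bounds count only
oracle calls. A randomized algorithm is an \emph{$\alpha$-approximation} if its
output $\x$ lies in $\K$ and $\E F(\x)\ge\alpha\,\OPT$, where
$\OPT=\max_\K F$. We assume no bound on the smoothness or the gradients of $F$.

In the online setting, functions $F^1,\dots,F^T$ are fixed in advance. At step
$t$ the algorithm plays $\x^t\in\K$ and then gets oracle access to $F^t$. It has
\emph{$(\alpha,\beta)$-regret} if
\[
\frac1T\sum_{t}\E F^t(\x^t)\ \ge\ \alpha\max_{\x\in\K}\frac1T\sum_tF^t(\x)-\beta .
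\]

\subsection{Our contributions}

The results are collected in Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|c|c|}
\hline
Setting & Threshold $\alpha_0$ & $\ln$(calls for ratio $\alpha_0+\epsilon$)
& Gain in polynomial time\\
\hline\hline
non-monotone, general $\K$ & $(1-h)/4$ & $\Theta(\epsilon^2n\ln\frac1\epsilon)$ & $\Theta(1/\sqrt n)$\\ \hline
the same, online (per step) & $(1-h)/4$ & $\Theta(\epsilon^2n\ln\frac1\epsilon)$ & $\Theta(1/\sqrt n)$\\ \hline
monotone, general $\K$ & $1-1/e$ & $\Theta(\epsilon^2n\ln\frac1\epsilon)$ & $\Theta(1/\sqrt n)$\\ \hline
monotone, matroid & $1-1/e$ & $\Omega(\epsilon^2n)$, $O(\epsilon^2n\ln\frac1\epsilon)$
& $\Omega(1/\sqrt n)$, $O(\sqrt{\ln n/n})$\\ \hline
non-monotone, hypercube & $1/2$ & $\Theta(\epsilon^2n)$ & $\Theta(\sqrt{\ln n/n})$\\ \hline
\end{tabular}
\caption{The thresholds were known; the last two columns are proved here. The
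third column holds for $C\sqrt{\ln n/n}\le\epsilon\le1/C$, with $C$ an absolute
constant. The last holds for every fixed polynomial of large enough degree.}
\label{tab}
\end{table}

\begin{description}
\item[Offline setting.]
For every $k\in[n]$, we exceed $(1-h)/4$, and $1-1/e$ in the monotone case, by
$\frac1{500}\sqrt{k/n}$ in time $(2n/k)^{O(k)}$
(Theorems~\ref{thm:gen} and~\ref{thm:mon}). Guessing $k$ of the $n$ coordinates
would ordinarily gain only $k/n$. The square root comes from a dichotomy. If a
few coordinates carry much of the optimum, we guess them. Otherwise a weak
logarithmic barrier makes the iterates overlap the optimum, and the overlap
is worth more than the barrier costs.

On the hypercube a different mechanism applies. A randomized double greedy
algorithm reaches $1/2+\epsilon$ if each of its coins is biased by
$O(\epsilon)$ toward the optimum. Such a bias has relative entropy
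$O(\epsilon^2n)$, so independent repetitions can replace it
(Theorem~\ref{thm:cube}).

\item[Online setting.]
With $(2n/k)^{O(k)}$ time per step, we obtain
$\bigl(\frac{1-h}4+\frac1{500}\sqrt{k/n},\,n^{O(1)}/T\bigr)$-regret over general
convex sets (Theorem~\ref{thm:online}).

\item[Lower bounds.]
With $(2n/k)^k$ calls, no algorithm exceeds $(1-h)/4$ or $1-1/e$ by more than
$100\sqrt{k/n}$ (Theorem~\ref{thm:lb}). This bound counts calls to the oracle
for $\K$, and it holds even when $F$ is a known polynomial. For the hypercube
and for cardinality constraints we give bounds that count only calls to $F$
(Theorem~\ref{thm:lbF}). For unconstrained submodular set functions, they
place the exponent between $2\epsilon^2n$ and $(8+o(1))\epsilon^2n$.
\end{description}

In particular, the best ratio within the budget $e^{\Theta(\sqrt n)}$
of~\cite{DTST} is $(1-h)/4+\Theta(n^{-1/4}/\sqrt{\ln n})$.

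\subsection{Related work}

\paragraph{Offline submodular/DR-submodular optimization.}
The ratio of~\cite{DTST} was raised to $(1-h)/4$ by Du et al.~\cite{DLWXZ}, and
obtained in polynomial time by Du~\cite{Du}. Mualem and Feldman~\cite{MF} proved
that no larger constant is possible in sub-exponential time. The threshold
$1-1/e$ comes from~\cite{NW,CCPV}. The threshold $1/2$ comes
from~\cite{FMV,BFNS}, with continuous versions in~\cite{NRW,BBK}. For
down-closed sets, Aggarwal and Du~\cite{AD} reached $2\sqrt3-3$, and Chen et
al.~\cite{CGLSZ} recently characterized the optimal constant $\chi$. They show
that $\chi+\epsilon$ needs $\exp(\Omega_\epsilon(n))$ queries.

Less is known above the thresholds. Feige, Mirrokni and Vondr\'ak~\cite{FMV}
proved that $1/2+\epsilon$ needs $e^{\Omega(\epsilon^2n)}$ queries. Nemhauser and
Wolsey~\cite{NW} analyzed partial enumeration for a fixed cardinality bound.
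Ratios above $1-1/e$ are known for polytopes of positive density~\cite{FNS}, and
Li, Liu and Vondr\'ak~\cite{LLV} ruled out $1-1/e+\Omega(n^{-1/4})$ in
polynomial time. Corollary~\ref{cor:mat} and Theorem~\ref{thm:lbF} show that the
correct power of $n$ is $-1/2$.

\paragraph{Online submodular/DR-submodular optimization.}
The online problem over general convex sets was posed in~\cite{DTST}. The ratio
$(1-h)/4$ was obtained in~\cite{MF}, and later by reductions to online linear
optimization~\cite{Zhang,PA}.

\paragraph{Origins of the techniques.}
Our integrated gradients are those of non-oblivious
search~\cite{FW,Zhang,PA}; we keep an overlap term that those analyses discard.
Contracting toward an interior point to remove regularity assumptions
follows~\cite{AD}. Balancing a central point against sparse vectors is
reminiscent of the $\sqrt n$ approximations in~\cite{GHIM,Bar}. Analyzing a
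repeated randomized algorithm through a tilted run appears in~\cite{KS}. Our
lower bounds use the large-deviation bodies of~\cite{DFM}, the directed-cut
objective of~\cite{V13}, and variants of the functions in~\cite{FMV,MSV}.

\section{Preliminaries and Notations}

We write $\bar\x=\bm1-\x$. The symbols $\vee$, $\wedge$ and $\le$ act
coordinatewise. For $H\subseteq[n]$, the vector $\x_H$ equals $\x$ on $H$ and
is zero elsewhere. All objectives $F:[0,1]^n\to\mathbb R_{\ge0}$ are
continuously differentiable and \emph{DR-submodular}, that is,
$\nabla F(\x)\ge\nabla F(\y)$ whenever $\x\le\y$.

Let $d_i=\max_\K x_i-\min_\K x_i$ and $\|\q\|_*=\sum_id_i|q_i|$. We may assume
that every $d_i$ is positive: a constant coordinate can be substituted into $F$
and replaced by a free dummy coordinate.

We use the online conditional gradient method~\cite{HK}, \cite[Ch.~7]{Hazan},
run in the coordinates $x_i/d_i$. We call it \emph{the learner}.

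\begin{lemma}[\cite{HK,Hazan}]\label{lem:ocg}
Given $J$ and $M$, there is a deterministic algorithm that chooses
$\x^1,\dots,\x^J\in\K$, with one linear maximization per step, and receives a
vector $\q^t$ after choosing $\x^t$. If $\|\q^t\|_*\le M$ for all $t$, then every
$\vo\in\K$ satisfies
$\frac1J\sum_t\ip{\q^t}{\vo-\x^t}=O(M\sqrt n\,J^{-1/4})$.
\end{lemma}

\subsection*{Properties of DR-submodularity}

The function $F$ is submodular and is concave along non-negative directions.
Together with $F\ge0$, this gives $F(\x\vee\y)\le F(\x)+F(\y)$ and
\begin{equation}\label{eq:basic}
F((1-\eta)\x+\eta\y)\ge(1-\eta)^2F(\x),\qquad
-\frac{F(\x)}{\bar x_i}\le\partial_iF(\x)\le\frac{F(\x)}{x_i}.
\end{equation}
For the first inequality, move the increasing coordinates and then the
decreasing ones. The next two lemmas are proved in the appendix.

\begin{lemma}[\cite{HSK}]\label{lem:hsk}
For all $\y,\vo$ we have
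$\ip{\nabla F(\y)}{\y\vee\vo-\y}\ge F(\y\vee\vo)-F(\y)$ and
$\ip{\nabla F(\y)}{\vo-\y}\ge F(\y\vee\vo)-2F(\y)$.
\end{lemma}

The following refines the bound
$F(\y\vee\vo)\ge(1-\|\y\|_\infty)F(\vo)$ of~\cite{FNS}, on which~\cite{DTST}
relies. What matters is that the weights do not depend on $\y$.

\begin{lemma}\label{lem:weights}
For every $F$ and $\vo$ there is a probability vector $\bm\pi$ such that, for all $\y$,
\[
F(\y\vee\vo)\ge\omega(\y)F(\vo),\qquad\text{where}\quad
\omega(\y)=\sum_i\pi_i\min\{1,\bar y_i/\bar o_i\}.
\]
The minimum is read as $1$ if $\bar o_i=0$.
\end{lemma}

\section{Offline Continuous DR-Submodular Maximization}

\subsection{A center, a barrier and a list of guesses}\label{sec:setup}

Fix $k\in[n]$, and put $\delta=\sqrt{k/n}$ and $\xi=10^{-5}\delta$.

\begin{lemma}\label{lem:center}
In polynomial time we can find $\vc\in\K$ such that
$\sum_i(o_i/c_i+\bar o_i/\bar c_i)\le5n$ for all $\vo\in\K$.
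\end{lemma}
\begin{proof}
Let $\vc^0$ be the average of $2n$ points that maximize and minimize the
coordinates over $\K$. Then $c^0_i,\bar c^0_i\ge d_i/(2n)$. When the learner
proposes $\x$, put $\y=(\x+\vc^0)/2$ and return $q_i=1/y_i-1/\bar y_i$. Then
$\|\q\|_*\le4n^2$. Since $\x\le2\y$ and $\bar\x\le2\bar\y$,
\[
\ip{\q}{\vo-\x}\ge\sum_i(o_i/y_i+\bar o_i/\bar y_i)-4n .
\]
After polynomially many steps the left side is at most $1$ on average. By
convexity, the average of the points $\y$ has the required property.
\end{proof}

We work in $\K'=(1-\xi)\K+\xi\vc\subseteq\K$ and replace $\vb$ by
$(1-\xi)\vb+\xi\vc$. By~\eqref{eq:basic}, this multiplies the optimum by at
least $1-2\xi$. Every $\x\in\K$ satisfies $\x\le5n\vc$ and
$\bar\x\le5n\bar\vc$. So $\vc$ is a convex combination of $\x$, with weight
$1/(5n)$, and a point of the hypercube. Hence
\begin{equation}\label{eq:interior}
F\le25n^2F(\vc)\ \text{ on }\K,\qquad
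\min\{x_i,\bar x_i\}\ge\frac{\xi d_i}{5n}\ \text{ on }\K'.
\end{equation}
By~\eqref{eq:basic}, it follows that $\|\nabla F\|_*\le n^{O(1)}F(\vc)$ on $\K'$.

\begin{lemma}\label{lem:list}
There is an explicit list $\Z$ of $(2n/k)^{O(k)}$ non-negative vectors with the
following property. If $\vo\in\K'$, $\w\in\{\vo,\bar\vo\}$ and $|H|\le k$, then
some $\z\in\Z$ satisfies $\w_H/2\le\z\le\w_H$.
\end{lemma}
\begin{proof}
Let $\w=\vo$. For $i\in H$ take $z_i=\xi c_iN_i$, where
$N_i=\lfloor o_i/(\xi c_i)\rfloor\ge1$. By Lemma~\ref{lem:center},
$\sum_iN_i\le5n/\xi$. There are at most
$\binom nk\binom{\lfloor5n/\xi\rfloor+k}{k}=(2n/k)^{O(k)}$ such vectors. For
$\w=\bar\vo$, use $\bar\vc$ instead of $\vc$.
\end{proof}

We add one of two vectors to the gradient. Let $\vv$ have positive entries.

\paragraph{The barrier.}
Put $s_i(\vv)=1/(nv_i)$ and $S(\w,\vv)=\frac1n\sum_iw_i/v_i$. Then
\begin{equation}\label{eq:barrier}
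\ip{\s(\vv)}{\w-\vv}=S(\w,\vv)-1 .
\end{equation}

\begin{lemma}\label{lem:count}
For $\w\ge\bm0$, the set $R=\{i:v_i<\delta w_i\}$ is a union of at most
$(1+S(\w,\vv))/\delta$ sets of size at most $k$.
\end{lemma}
\begin{proof}
We have $|R|\le\delta nS$, so $|R|/k+1\le S/\delta+1\le(1+S)/\delta$.
\end{proof}

\paragraph{The penalty for a guess $\z$.}
Let $\theta\ge0$ be the smallest number with $\vv\ge(1-\theta)\z$. If
$\theta=0$, put $\p_{\z}(\vv)=\bm0$. Otherwise put $\p_{\z}(\vv)=\bm e_i/z_i$ for
some $i$ with $v_i=(1-\theta)z_i$. Then
\begin{equation}\label{eq:pin}
\ip{\p_{\z}(\vv)}{\w-\vv}\ge\theta\qquad\text{whenever }\w\ge\z .
\end{equation}

\paragraph{Running the learner.}
For $\x\in\K'$ and $\vv\in\{\x,\bar\x\}$, both vectors above have norm
$n^{O(1)}$ by~\eqref{eq:interior}. Each field $\q(\x)$ that we analyze is a
multiple of one of them plus a one-dimensional integral of gradients, and all
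its terms and integrands have norm at most $n^{O(1)}F(\vc)$. We estimate the
integral from polynomially many random samples. By Hoeffding's inequality and
Lemma~\ref{lem:ocg}, a run of $J=n^{O(1)}$ steps on $\K'$ gives
\begin{equation}\label{eq:learn}
\frac1J\sum_{t=1}^J\ip{\q(\x^t)}{\vo-\x^t}\le\xi F(\vc)\qquad\text{for all }\vo\in\K' .
\end{equation}
The failure probability can be made smaller than any inverse polynomial.

\subsection{Non-monotone functions over general convex sets}

Define
\[
\g_{\vb}(\x)=\frac14\int_0^{1/2}\frac{\nabla F((1-\tau)\vb+\tau\x)}{(1-\tau)^3}\,d\tau .
\]

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Compute $\vc$, $\K'$ and $\Z$, and move $\vb$ into $\K'$.
\FOR{$U=2^jF(\vc)$ with $0\le j\le\lceil\log_2(25n^2)\rceil$}
\STATE Run the learner on $\K'$ with $\q(\x)=\g_{\vb}(\x)-\frac{\delta U}{64}\,\s(\bar\x)$.
\STATE For each $\z\in\Z$, run the learner on $\K'$ with $\q(\x)=\g_{\vb}(\x)-U\p_{\z}(\bar\x)$.
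\ENDFOR
\RETURN the best point $(\vb+\x)/2$, over all iterates $\x$ of all runs.
\end{algorithmic}
\caption{Barrier or Guess}\label{alg:off}
\end{algorithm}

Fix $\vo\in\K'$ and take $\bm\pi$ and $\omega$ from Lemma~\ref{lem:weights}. Put
\[
\mu=\max_{|H|\le k}\pi(H),\qquad \alpha_0=(1-\xi)(1-h)/4 .
\]

\begin{lemma}\label{lem:key}
For all $\vb',\x\in\K'$,
\begin{align}
F\Bigl(\frac{\vb'+\x}2\Bigr)+\ip{\g_{\vb'}(\x)}{\vo-\x}
&\ge\Bigl(\frac{\omega(\vb')}4+\frac{\omega(\x)}8\Bigr)F(\vo),\label{eq:lin}\\
\omega(\x)&\ge\delta-\mu\,(1+S(\bar\vo,\bar\x)).\label{eq:overlap}
\end{align}
\end{lemma}
\begin{proof}
Let $\y=(1-\tau)\vb'+\tau\x$ and $\varphi(\tau)=F(\y)$. Then
$\ip{\nabla F(\y)}{\x-\y}=(1-\tau)\varphi'$. Lemmas~\ref{lem:hsk}
and~\ref{lem:weights} and the concavity of $\omega$ give
\[
\ip{\nabla F(\y)}{\vo-\x}+(1-\tau)\varphi'+2\varphi
\ge\bigl((1-\tau)\omega(\vb')+\tau\omega(\x)\bigr)F(\vo).
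\]
Divide by $4(1-\tau)^3$ and integrate over $[0,1/2]$. The terms in $\varphi$ are
the derivative of $\varphi/(4(1-\tau)^2)$, so they contribute at most
$\varphi(1/2)$. The integrals of $(1-\tau)^{-2}$ and $\tau(1-\tau)^{-3}$ are $1$
and $1/2$. This proves~\eqref{eq:lin}.

For $R=\{i:\bar x_i<\delta\bar o_i\}$ we have $\omega(\x)\ge\delta(1-\pi(R))$.
Lemma~\ref{lem:count} gives $\pi(R)\le\mu(1+S)/\delta$, which
proves~\eqref{eq:overlap}.
\end{proof}

\begin{lemma}\label{lem:two}
Let $\x\in\K'$ and $\y=(\vb+\x)/2$.
\begin{enumerate}
\item[(a)] If $\bar\vo_H/2\le\z\le\bar\vo_H$ and $U\ge F(\vo)$, then
\[
F(\y)+\ip{\g_{\vb}(\x)-U\p_{\z}(\bar\x)}{\vo-\x}\ge\bigl(\alpha_0+\pi(H)/16\bigr)F(\vo).
\]
\item[(b)] If $\lambda\ge\delta F(\vo)/64$, then
\[
F(\y)+\ip{\g_{\vb}(\x)-\lambda\s(\bar\x)}{\vo-\x}
\ge\Bigl(\alpha_0+\frac\delta8\,\mathbf 1[\mu\le\delta/8]\Bigr)F(\vo)-2\lambda .
\]
\end{enumerate}
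\end{lemma}
\begin{proof}
Apply~\eqref{eq:lin} and note that $\omega(\vb)/4\ge\alpha_0$.

In (a), let $\theta$ be the deficiency of $\bar\x$ with respect to $\z$. Then
$\omega(\x)\ge(1-\theta)\pi(H)/2$, and the penalty adds at least $\theta U$
by~\eqref{eq:pin}.

In (b), the barrier adds $\lambda(1+S)-2\lambda$ by~\eqref{eq:barrier}, where
$S=S(\bar\vo,\bar\x)$. The sum $\omega(\x)F(\vo)/8+\lambda(1+S)$ is non-negative.
If $\mu\le\delta/8$, it is at least $\delta F(\vo)/8$ by~\eqref{eq:overlap}.
\end{proof}

\begin{theorem}\label{thm:gen}
For every $k\in[n]$, Algorithm~\ref{alg:off} runs in time $(2n/k)^{O(k)}$ and has
approximation ratio
\[
\frac{1-h}4+\frac1{500}\sqrt{\frac kn}.
\]
\end{theorem}
\begin{proof}
Let $\vo$ maximize $F$ over $\K'$. By~\eqref{eq:interior}, one of the values $U$
lies in $[F(\vo),2F(\vo)]$. If $\mu\le\delta/8$, the right side of
Lemma~\ref{lem:two}(b) is at least $(\alpha_0+\delta/16)F(\vo)$. Otherwise
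Lemma~\ref{lem:list} supplies a $\z$ for which the right side of
Lemma~\ref{lem:two}(a) is at least $(\alpha_0+\delta/128)F(\vo)$.

Average over the corresponding run and use~\eqref{eq:learn}. The contraction,
the error in~\eqref{eq:learn} and the failure probability together lower the
ratio by at most $10\xi$. Since $(2n/k)^k\ge n$, the stated time absorbs all
polynomial factors.
\end{proof}

\subsection{Monotone functions}

\begin{theorem}\label{thm:mon}
For monotone $F$ and every $k\in[n]$, the ratio
$1-\frac1e+\frac1{500}\sqrt{k/n}$ is achievable in time $(2n/k)^{O(k)}$.
\end{theorem}
\begin{proof}
Define
\[
\g^{\z}(\x)=\int_\xi^1e^{\tau-1}\nabla F\bigl(\z+\tau(\x\vee\z-\z)\bigr)\,d\tau .
\]
Run Algorithm~\ref{alg:off} with the fields
$\g^{\bm0}(\x)+\frac{\delta U}{80}\s(\x)$ and $\g^{\z}(\x)+2U\p_{\z}(\x)$, for
$\z\in\Z\cap[0,1]^n$. Return the best iterate.

Let $\vo$ maximize $F$ over $\K'$, let $U\in[F(\vo),2F(\vo)]$, and now put
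$\mu=\max_{|H|\le k}F(\vo_H)/F(\vo)$. When $\z\le\vo$, every query point
dominates $\xi\x$ and has value at most $F(\x\vee\z)\le2F(\vo)$. So the
gradients are bounded by~\eqref{eq:basic}, and~\eqref{eq:learn} applies.

\emph{Case $\mu>\delta/40$.} Some $\z\in\Z$ satisfies $\z\le\vo$ and
$F(\z)\ge\delta F(\vo)/80$. Let $\y=\z+\tau(\x\vee\z-\z)$ and
$\varphi(\tau)=F(\y)$. Since $\nabla F\ge\bm0$, Lemma~\ref{lem:hsk} gives
\[
F(\vo)\le F(\y)+\ip{\nabla F(\y)}{\vo-\z}\le\varphi+\varphi'+\ip{\nabla F(\y)}{\vo-\x}.
\]
Integrating against $e^{\tau-1}$ over $[\xi,1]$ yields
\[
F(\x\vee\z)+\ip{\g^{\z}(\x)}{\vo-\x}\ge(1-1/e-\xi)F(\vo)+F(\z)/e .
\]
As $\x\ge(1-\theta)(\x\vee\z)$, we have $F(\x)\ge F(\x\vee\z)-2\theta F(\vo)$.
By~\eqref{eq:pin}, the penalty pays for this loss. The gain over $1-1/e$ is
therefore at least $\delta/(80e)-\xi$.

\emph{Case $\mu\le\delta/40$.} Let $R=\{i:x_i<\delta o_i\}$ and $S=S(\vo,\x)$.
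Subadditivity and Lemma~\ref{lem:count} give
$\delta F(\vo_R)\le\mu(1+S)F(\vo)$. Let $\y=\tau\x$ and $\varphi(\tau)=F(\y)$.
Outside $R$ we have $y_i\ge\tau\delta o_i$. Applying Lemma~\ref{lem:hsk} to $\vo$
and to $\vo_{R^c}$ gives
\begin{align*}
F(\y)+\ip{\nabla F(\y)}{\vo}&\ge F(\vo)+\tau\delta\ip{\nabla F(\y)}{\vo_{R^c}},\\
\ip{\nabla F(\y)}{\vo_{R^c}}&\ge F(\vo_{R^c})-F(\y)\ge F(\vo)-F(\vo_R)-F(\x).
\end{align*}
The first left side equals $\varphi+\varphi'+\ip{\nabla F(\y)}{\vo-\x}$. Integrate
as before, and put $\nu=\int_\xi^1\tau e^{\tau-1}d\tau\in[0.36,1/e]$. We get
\[
(1+\nu\delta)F(\x)+\ip{\g^{\bm0}(\x)}{\vo-\x}
\ge\bigl(1-1/e-\xi+\nu\delta-\nu\mu(1+S)\bigr)F(\vo).
\]
The barrier adds $\frac{\delta U}{80}(1+S)-\frac{\delta U}{40}$. This cancels the
last term at a cost of at most $\delta F(\vo)/20$. The gain over $1-1/e$ is
therefore at least $(\nu\delta/e-\delta/20-\xi)/(1+\nu\delta)\ge\delta/20$.

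In both cases we conclude as in Theorem~\ref{thm:gen}.
\end{proof}

\begin{corollary}\label{cor:mat}
The guarantee of Theorem~\ref{thm:mon} holds for maximizing a non-negative
monotone submodular set function over a matroid with $n$ elements.
\end{corollary}
\begin{proof}
Delete the loops and apply the theorem to the multilinear extension over the
matroid polytope. All values of the set function are at most $n\OPT$, and
$F(\vc)\ge\OPT/(25n^2)$. So polynomially many samples estimate $F$ and
$\nabla F$ to the required accuracy. Pipage rounding~\cite{CCPV} loses nothing
in expectation.
\end{proof}

\subsection{The hypercube}

\begin{theorem}\label{thm:cube}
Over $\K=[0,1]^n$, the ratio $1/2+\epsilon$ is achievable in time
$n^{O(1)}e^{O(\epsilon^2n)}$ for all $\epsilon$ below an absolute constant. For
non-negative submodular set functions, time $n^{O(1)}e^{\gamma\epsilon^2n}$
suffices for all $\epsilon\le1/2$ and any fixed $\gamma>8$.
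\end{theorem}
\begin{proof}
We identify a set function with its multilinear extension, which we will only
query at vertices. For $\epsilon\ge0.3$, exhaustive search proves the claim for
set functions. So we describe the algorithm for $\epsilon\le1/3$.

Let $\Gamma=\{0,1\}$ for set functions and $\Gamma=\{0,\frac1n,\dots,1\}$
otherwise. Let $\vo$ maximize $F$ over $\Gamma^n$. Every box
$(1-\frac1n)\x+\frac1n[0,1]^n$ meets the finer grid, so in both cases
$F(\vo)\ge(1-2/n)\OPT$ by~\eqref{eq:basic}. Put $\alpha=1/2+\epsilon$ and
$\lambda=2\alpha/(1-\alpha)$.

As in~\cite{BFNS}, start from $\x=\bm0$ and $\y=\bm1$. At step $i$, choose a
number $z$ and set $x_i=y_i=z$. Let $\w$ agree with $\x$ on the processed
coordinates and with $\vo$ on the others. The potential
\[
\Psi=F(\x)+F(\y)+\lambda F(\w)
\]
starts at $\lambda F(\vo)$ or more, and ends at $\lambda+2$ times the value of
the output. We define an \emph{actual} run and a \emph{guided} run. The guided
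run knows $\vo$, and $\Psi$ will be a submartingale under it.

\emph{One step.} Let $A(z)$ and $B(z)$ be the changes of $F(\x)$ and $F(\y)$ when
coordinate $i$ is set to $z$. Both are concave, $A(0)=B(1)=0$, and $A-B$ is
non-decreasing. Let $u$ be the largest maximizer of $A$ on $\Gamma$, and $l$ the
smallest maximizer of $B$ on $\Gamma$. Then $l\le u$, $A(l)\ge0$ and $B(u)\ge0$.
Put $a=A(u)-A(l)$ and $b=B(l)-B(u)$. For $z=l+p(u-l)$ with $p\in[0,1]$,
concavity gives
\[
A(z)+B(z)\ge pa+(1-p)b .
\]
Since $\x\le\w\le\y$, the value $F(\w)$ drops by at most
\[
A(o_i)-A(z)\le(1-p)a\quad\text{if }z\le o_i,\qquad
B(o_i)-B(z)\le pb\quad\text{if }z\ge o_i .
\]
If $b=0$ we take $p=1$, and otherwise if $a=0$ we take $p=0$. Then $\Psi$ does
not decrease. In the remaining case let $t=b/a$. The change of $\Psi$ is at
least
\[
D^+(p)=a\bigl(p-(1-p)(\lambda-t)\bigr)\ \text{ if }z\le o_i,\qquad
D^-(p)=b\bigl(1-p-p(\lambda-1/t)\bigr)\ \text{ if }z\ge o_i .
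\]
Both bounds are affine in $p$. If some $p\in[0,1]$ makes both non-negative, both
runs use it. For set functions, this means choosing $u$ with probability $p$
and $l$ otherwise.

If there is no such $p$, then $\lambda-t$ and $\lambda-1/t$ are positive and
their product exceeds $1$. Thus $t+1/t<\lambda$. The roots $p^+>p^-$ of $D^+$
and $D^-$ have log-odds that differ by
\[
\ln\bigl((\lambda-t)(\lambda-1/t)\bigr)\le2\ln(\lambda-1)
=2\ln\frac{1+6\epsilon}{1-2\epsilon}\le16\epsilon .
\]

For set functions, the actual run chooses $u$ with the probability whose
log-odds lie midway between those of $p^+$ and $p^-$. The guided run uses $p^+$
if $o_i=1$ and $p^-$ if $o_i=0$. The log-odds of the two runs differ by at most
$8\epsilon$. The second derivative of $\ln(1+e^s)$ is at most $1/4$, so the
relative entropy of the step is at most $\kappa=8\epsilon^2$.

For general $F$ and small $\epsilon$, we have $t=1+O(\sqrt\epsilon)$,
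$p^\pm=1/2+O(\sqrt\epsilon)$ and $p^+-p^-\le4\epsilon$. The actual run draws
$p\in\{3/8,5/8\}$ with mean $p^-$. If $o_i$ is at least the larger of the two
possible values of $z$, the guided run uses the mean $p^+$. Otherwise it also
uses $p^-$. The relative entropy is at most $\kappa=O(\epsilon^2)$.

It remains to check $\Psi$ when $o_i$ lies strictly between the two values. At
the lower value, concavity gives
$A(o_i)-A(z)\le\frac25(A(o_i)-A(l))\le\frac25a$. At the upper value, the drop is
likewise at most $\frac25b$. The gain is at least $\min\{a,b\}$, which exceeds
$\frac25\lambda\max\{a,b\}$ for small $\epsilon$.

\emph{Removing the guidance.} The guided output has expected value at least
$\frac\lambda{\lambda+2}F(\vo)=\alpha F(\vo)$, and its value never exceeds $\OPT$.
So with probability at least $1/n$ it is \emph{good}, meaning that its value is
at least $(\alpha-3/n)\OPT$.

Let $\Lambda$ be the log-likelihood ratio of the guided run to the actual run.
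It is a sum of $n$ increments of size $O(\epsilon)$, each with conditional mean
at most $\kappa$ under the guided run. By Azuma's inequality,
$\Lambda\le\kappa n+O(\epsilon\sqrt{n\ln n})$ except with guided probability
$1/(2n)$. Hence the actual run is good with probability at least
\[
p_0=\frac1{2n}\exp\bigl(-\kappa n-O(\epsilon\sqrt{n\ln n})\bigr).
\]
The best of $n/p_0$ independent runs has ratio $\alpha-O(1/n)$. Increasing
$\epsilon$ by $O(1/n)$ removes this error and changes $\epsilon^2n$ by $O(1)$.
Finally, $\epsilon\sqrt{n\ln n}\le\eta\epsilon^2n+\eta^{-1}\ln n$ for every
$\eta>0$.
\end{proof}

\section{Online Continuous DR-Submodular Maximization}

The dichotomy of Theorem~\ref{thm:gen} does not apply to a whole sequence of
functions. Each $F^t$ may put its weights on a few coordinates that $\x^t$
misses, while the total weights are spread out. We therefore use two time
scales. The barrier learner stays at one point for a block of steps, and the
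guessing learners restart in every block.

\begin{theorem}\label{thm:online}
Suppose that every $F^t$ is at most $1$ on $\K$. For every $k\in[n]$ there is an
online algorithm that uses time $(2n/k)^{O(k)}$ per step and has
$\bigl(\frac{1-h}4+\frac1{500}\sqrt{k/n},\ n^{O(1)}/T\bigr)$-regret.
\end{theorem}

We keep the notation of Section~3. First merge consecutive steps, playing the
same point, until their values at $\vc$ sum to at least $1$. The query points
are chosen before a merged step begins, so each function is queried at its own
step. After merging, $1\le F^t(\vc)\le2$, and so $F^t\le U:=50n^2$ on $\K$.

A \emph{block} consists of $J$ merged steps, and an \emph{epoch} consists of $J$
blocks. Here $J$ is a large enough polynomial in $n$. Let $G_j$ be the average
of the functions in block $j$. Each epoch runs Algorithm~\ref{alg:on}. If
$\alpha_0\le\delta/200$, the slow learner is omitted.

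\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Start a \emph{slow} learner on $\K'$.
\FOR{$j=1$ to $J$}
\STATE Let $\x^j$ be the slow learner's point. Create an expert that always plays $(\vb+\x^j)/2$.
\STATE For each $\z\in\Z$, create an expert that runs a new learner with $\g_{\vb}(\x)-U\p_{\z}(\bar\x)$ and plays $(\vb+\x)/2$.
\STATE Create an expert that runs a new learner with $\g_{\vc}(\x)$ and plays $(\vc+\x)/2$.
\STATE Play block $j$ by exponential weights over these experts. Their fields at step $t$ use $F^t$.
\STATE Let $V_j$ be the best average reward of an expert in the block, and put $\lambda_j=\delta(V_j+\xi)/(64\alpha_0)$.
\STATE Give the slow learner the vector $\q^j=\g_{\vb}(\x^j)-\lambda_j\s(\bar\x^j)$, computed for $G_j$.
\ENDFOR
\end{algorithmic}
\caption{One epoch of Online Barrier or Guess}\label{alg:on}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
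All fields have norm $n^{O(1)}$, and there are $2^{O(n)}$ experts. So we can
choose $J$ such that every learner has average regret at most $\xi$, and
exponential weights has expected average regret at most $\xi$~\cite{Hazan}.
Sampling failures cost at most another $\xi$ per merged step in expectation.

Let $\vo$ maximize $\sum_tF^t$ over $\K'$, and put $w_j=G_j(\vo)$. Take the
vectors $\bm\pi^t$ of Lemma~\ref{lem:weights} for the functions of block $j$, and
average them with weights $F^t(\vo)$. The result satisfies that lemma for $G_j$.
Let $\mu_j$ be the sum of its $k$ largest entries.

Summing Lemma~\ref{lem:two}(a) over the block gives the first inequality below.
For the second, sum~\eqref{eq:lin} with $\vb'=\vc$, and
apply~\eqref{eq:overlap} at $\vc$, where $S(\bar\vo,\bar\vc)\le5$. Thus
\begin{equation}\label{eq:fast}
V_j+\xi\ge(\alpha_0+\mu_j/16)\,w_j,\qquad V_j+\xi\ge\tfrac14(\delta-6\mu_j)\,w_j .
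\end{equation}
Combining them with weights $24$ and $1$ gives $V_j+\xi\ge\delta w_j/100$. If
$\alpha_0\le\delta/200$, this is at least $(\alpha_0+\delta/200)w_j$.

Now let $\alpha_0>\delta/200$. By~\eqref{eq:fast}, $\lambda_j\ge\delta w_j/64$.
So Lemma~\ref{lem:two}(b) applies to $G_j$ and gives
\[
V_j+\ip{\q^j}{\vo-\x^j}\ge\Bigl(\alpha_0+\frac\delta8\mathbf 1[\mu_j\le\delta/8]\Bigr)w_j-2\lambda_j .
\]
Add $16$ times the first inequality of~\eqref{eq:fast}. Whatever the value of
$\mu_j$, we obtain
\[
\Bigl(17+\frac{\delta}{32\alpha_0}\Bigr)(V_j+\xi)+\ip{\q^j}{\vo-\x^j}
\ge\Bigl(17\alpha_0+\frac\delta8\Bigr)w_j .
\]
The inner products average to at most $\xi$ over the epoch. The quotient of the
two coefficients is
\[
\alpha_0+\frac{3\delta/32}{17+\delta/(32\alpha_0)}\ \ge\ \alpha_0+\frac{\delta}{248}.
\]

In both cases, the expected reward over complete epochs is at least
$\alpha_0+\delta/248$ times that of $\vo$, minus $4\xi$ per merged step. The
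number of merged steps is at most $\sum_tF^t(\vc)\le\sum_tF^t(\vo)$. So these
errors lower the ratio by at most $4\xi$, and the contraction lowers it by at
most $3\xi$. The last, incomplete epoch costs at most $U(J^2+1)=n^{O(1)}$.
\end{proof}

\section{Lower Bounds}

\subsection{General convex sets}

\begin{theorem}\label{thm:lb}
Let $k\in[n]$ and $h\in[0,1]$. A randomized algorithm that makes at most
$(2n/k)^k$ linear maximizations over $\K$, or projections onto $\K$, has ratio at
most $\frac{1-h}4+100\sqrt{k/n}$. For monotone functions its ratio is at most
$1-\frac1e+100\sqrt{k/n}$. Both bounds hold for a multilinear $F$ that is known
to the algorithm.
\end{theorem}
\begin{proof}
We may assume $\delta=\sqrt{k/n}\le1/100$. Put
\[
m=\lceil1/\delta\rceil,\qquad N=\lfloor(n-1)/(2m)\rfloor\ge\delta n/3,\qquad L=4k\ln m .
\]
Let $P$ be the set of tuples $\p=(\p^1,\dots,\p^N)$ of probability vectors on
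$[m]$ that satisfy $\sum_j\KL(\p^j\|\mathrm{unif})\le L$. This set is compact
and convex. For $\sigma\in[m]^N$, let $\bm e_\sigma$ be the corresponding tuple
of point masses. We need two facts.

\emph{(i) For a fixed $\w$ and uniform $\sigma$, the event
$\ip{\w}{\bm e_\sigma}>\max_P\ip{\w}{\cdot}$ has probability at most $e^{-L}$.}
Suppose not. Conditioned on the event, $\sigma$ has relative entropy at most $L$.
By subadditivity of entropy, the conditional mean of $\bm e_\sigma$ lies in $P$.
Its inner product with $\w$ exceeds the maximum over $P$, a contradiction.

\emph{(ii) Every $\p\in P$ has $\|\p\|^2/N\le32\delta$.} For $0\le s\le m$,
\[
s^2\le e^2s+\frac{2m}{\ln m}\,(s\ln s-s+1).
\]
This is clear for $s\le e^2$. For $s\ge e^2$, use $s/\ln s\le m/\ln m$ and
$s\ln s-s\ge\frac12s\ln s$. Put $s=mp^j_i$ and sum over $i$ and $j$. This gives
$\|\p\|^2/N\le e^2/m+2L/(N\ln m)\le8\delta+24\delta$.

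For the non-monotone bound, use variables $\x,\y\in[0,1]^{Nm}$ and the function
\[
F=\frac1N\sum_ix_i(1-y_i).
\]
Let $\K_0$ be the convex hull of $\vb=(\bm0,h\bm1)$ and the points
$(\p,\bm1-\p)$ with $\p\in P$. Let $\K_\sigma$ be the convex hull of $\K_0$ and
$\vo_\sigma=(\bm e_\sigma,\bm1-\bm e_\sigma)$. The remaining coordinates are fixed
to $h$, so the minimum infinity norm is exactly $h$. We have $F(\vo_\sigma)=1$.
By (ii), a point $(1-\tau)\vb+\tau(\p,\bm1-\p)$ of $\K_0$ has value
\[
\tau(1-\tau)(1-h)+\tau^2\|\p\|^2/N\le(1-h)/4+32\delta .
\]

For the monotone bound, take $\K_0=P$ and $\vo_\sigma=\bm e_\sigma$, with the
function $F=\frac1N\sum_j\bigl(1-\prod_i(1-x^j_i)\bigr)$. Again
$F(\vo_\sigma)=1$. Since $(1-p)e^p\ge1-p^2$, we have
$\prod_i(1-p^j_i)\ge(1-\|\p^j\|^2)/e$. So $F\le1-1/e+32\delta$ on $\K_0$.

Fix the coins of the algorithm and run it on $\K_0$. The answer to a linear
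maximization in direction $\w$ remains valid for $\K_\sigma$ unless
$\ip{\w}{\vo_\sigma}>\max_{\K_0}\ip{\w}{\cdot}$. The same holds for a projection,
where $\w$ is the query minus its projection. Let the oracle for $\K_\sigma$
repeat the answer for $\K_0$ whenever it is valid.

By (i), the two executions differ with probability at most
$(2n/k)^ke^{-L}\le m^{-k}\le\delta$. When they agree, the output lies in $\K_0$.
So for some $\sigma$, the ratio exceeds the threshold by at most $33\delta$.
\end{proof}

\begin{corollary}
For $200/\sqrt n\le\epsilon\le1/500$, the number of oracle calls needed for the
ratio $(1-h)/4+\epsilon$ is $\exp(\Theta(\epsilon^2n\ln(1/\epsilon)))$. The same
holds for $1-1/e+\epsilon$ with monotone functions.
\end{corollary}
\begin{proof}
Use $k=\lceil(500\epsilon)^2n\rceil$ in Theorems~\ref{thm:gen}
and~\ref{thm:mon}, and $k=\lfloor(\epsilon/200)^2n\rfloor$ in
Theorem~\ref{thm:lb}.
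\end{proof}

The bound extends to online algorithms with $\beta\le n^{O(1)}T^{-\Omega(1)}$, up
to a polynomial factor in the number of calls per step. It suffices to run such
an algorithm on $n^{O(1)}$ copies of $F$ and keep its best point.

\subsection{Explicit constraints}

\begin{theorem}\label{thm:lbF}
Suppose that an algorithm makes at most $Q-1$ value and gradient queries.
\begin{enumerate}
\item[(a)] The ratio $1/2+\epsilon$ over the hypercube requires
$Q=\Omega(n^{-2}e^{2\epsilon^2n})$.
\item[(b)] The ratio $1-1/e+\epsilon$ for monotone functions under a cardinality
constraint requires $Q=\Omega(\epsilon)\,e^{\Omega(\epsilon^2n)}$.
\end{enumerate}
Both statements also hold for set functions.
\end{theorem}
\begin{proof}
In each case we give a function $F_0$ and a function $F_O$ that depends on a
random set $O$. At any fixed point, their values and gradients agree except
with probability $\zeta$. Follow the execution on $F_0$, and count its output as
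a query. Then the ratio is at most $\max_\K F_0/F_O(\bm1_O)+Q\zeta$. Restricting
to vertices gives the statement for set functions.

(a) We may assume that $n$ is even and $\epsilon>1/n$. Let $O$ be a uniform set
of size $n/2$, and let $a$ and $b$ be the averages of $\x$ on $O$ and on its
complement. Put $\eta=2(\epsilon-1/n)$. Let $\psi(r)=r^2$ for $|r|\le1-\eta$, and
continue $\psi$ along its tangents outside this interval. Define
\[
F_0=1-\eta^2-\psi(1-a-b),\qquad F_O=F_0+(a-b-\eta)_+^2 .
\]
Both are non-negative, because $\psi(\pm1)=1-\eta^2$. The function $F_0$ is
concave in $a+b$, and so it is DR-submodular. Where $a-b>\eta$ we have
$|1-a-b|<1-\eta$, so the Hessian of $F_O$ in $(a,b)$ is
$\left(\begin{smallmatrix}0&-4\\-4&0\end{smallmatrix}\right)$. Thus $F_O$ is
DR-submodular too. Moreover,
\[
\frac{\max F_0}{F_O(\bm1_O)}=\frac{1-\eta^2}{2(1-\eta)}=\frac12+\epsilon-\frac1n .
\]
Write $a-b=\frac1n\sum_i\sigma_i(2x_i-1)$, where $\sigma_i=1$ on $O$ and
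$\sigma_i=-1$ elsewhere. Independent signs are balanced with probability at
least $1/(n+1)$. Hoeffding's inequality therefore gives
$\zeta\le(n+1)e^{-\eta^2n/2}$. The claim follows from $Q\zeta\ge1/n$.

(b) Let $r=\lceil6/\epsilon\rceil$, and take the cardinality bound
$\ell=\lfloor n/(6(r+1))\rfloor$. We may assume $\ell\ge1$. Let $O$ be a uniform
set of size $\ell$. Put $a=x(O)/\ell-1/r$ and $b=x([n]\setminus O)/(r\ell)$, and
define
\[
F_0=1+\frac2r-\Bigl(1-\frac{a+rb}{r+1}\Bigr)_+^{r+1},\qquad
F_O=\begin{cases}F_0&\text{if }a\le b,\\[2pt]
1+\frac2r-(1-a)(1-b)^r&\text{if }a\ge b.\end{cases}
\]
The sum $a+rb$ does not depend on $O$. The two pieces have equal values and
gradients on $a=b$. Each has a non-negative gradient and an entrywise
non-positive Hessian, and $F_0(\bm0)\ge1+2/r-e^{1/r}\ge0$. So both functions are
non-negative, monotone and DR-submodular.

We have $F_O(\bm1_O)\ge1$, while $F_0\le1-1/e+3/r$ on feasible points. The event
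$a>b$ says that $x(O)>(\ell+x([n]))/(r+1)$. This threshold is at least
$6\,\E x(O)$. The Chernoff bound, which also holds for sampling without
replacement, gives $\zeta\le2^{-\ell/(r+1)}$. The claim follows from
$Q\zeta\ge\epsilon/2$.
\end{proof}

\section{Conclusion}

We have determined, up to constant factors in the exponent, the cost of passing
three thresholds of DR-submodular maximization. Three questions remain. First,
our bound for non-monotone functions over general convex sets counts calls to
$\K$, and fewer queries to $F$ might suffice when $\K$ is known and computation
is free. Second, the constant in the exponent for unconstrained set functions
lies between $2$ and $8$, and we do not know its value. Third, our results do
not cover the threshold $\chi$ for down-closed sets.

\appendix
\section{Properties of DR-submodularity}

\begin{proof}[Proof of Lemma~\ref{lem:hsk}]
Concavity along non-negative directions gives
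$F(\w)-F(\y)\le\ip{\nabla F(\y)}{\w-\y}$ for $\w=\y\vee\vo$ and for
$\w=\y\wedge\vo$. The first of these is the first claim. For the second claim,
add the two and use $\y\vee\vo+\y\wedge\vo=\y+\vo$ and $F(\y\wedge\vo)\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
The set function $f(A)=F(\vo\vee\bm1_A)$ is non-negative and submodular. Let
$f^\downarrow(A)=\min_{A'\subseteq A}f(A')$. This function is non-negative and
non-increasing. It is also submodular, as one sees by applying the submodular
inequality for $f$ to the minimizers for two sets.

Put $w_i=f^\downarrow([i-1])-f^\downarrow([i])\ge0$. Then $\sum_iw_i\le F(\vo)$,
so some probability vector $\bm\pi$ satisfies $F(\vo)\bm\pi\ge\w$. Adding the
elements of $A$ in increasing order and using submodularity gives
\[
f(A)\ge f^\downarrow(A)\ge F(\vo)-\sum_{i\in A}w_i\ge F(\vo)(1-\pi(A)).
\]
Let $A$ contain each $i$ independently with probability
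$1-\min\{1,\bar y_i/\bar o_i\}$. Then $\vo\vee\bm1_A$ has independent coordinates
and mean $\y\vee\vo$. Since $F$ is concave in each coordinate,
$F(\y\vee\vo)\ge\E f(A)\ge\omega(\y)F(\vo)$.
\end{proof}

\end{document}
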